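# DOUBLY LOGARITHMIC BOUNDS ON THE NUMBER OF FITS NEEDED FOR OPTIMAL SMOOTHING WITH NESTED MODELS AND PENALIZED LEAST SQUARES

Claude

*Autonomous unpublished manuscript*

When a smoother is available only as a solver, the cost of choosing its parameter is the number of "fits," that is, of applications of the smoother to a vector. We ask how many fits are needed to come within a factor $1+\delta$ of the smallest risk, up to an additive constant, for every mean vector and with no unimodality assumption. The noise variance is known. The errors are independent and sub-Gaussian in the upper bounds, and Gaussian in the lower bounds. For $n$ nested models the answer is $\log_2\log n+O(1)$. For penalized least squares with eigenvalues growing like those of a cubic spline, it is of order $\log\log n$. For penalized least squares with unknown eigenvalues and a parameter range polynomial in $n$, it is of order $(\log\log n)^2$. A geometric grid uses order $\log n$ fits. The lower bounds hold for all adaptive procedures, in the worst case over the unknown operator. Finally, for penalized least squares with Gaussian errors and a nondegenerate, well-separated minimum of the risk, $n_{\mathrm R}+O(\log\log n)$ further fits give the excess error of randomized $C_L$ with $n_{\mathrm R}$ probes. This error obeys the $1+C/n_{\mathrm R}$ law that Girard proved for kernel estimates and conjectured for penalized least squares.

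*Key words and phrases.* Smoothing parameter selection, randomized $C_L$, ordered linear smoothers, smoothing splines, ridge regression, query complexity.

**1. Introduction.** Suppose that a vector $\mathbf m\in\mathbb R^n$, $n\ge4$, is to be recovered from

$$\mathbf y=\mathbf m+\boldsymbol\varepsilon, \tag{1.1}$$

where the $\varepsilon_i$ are independent with mean zero and a common known variance, which we scale to 1. We assume a fixed bound on their sub-Gaussian norms. The candidate estimates are $A_h\mathbf y$, $h\in H$. The family is *ordered* in the sense of Kneip (1994): the $A_h$ are symmetric, they commute, and $0\preceq A_h\preceq A_{h'}\preceq I$ for $h\le h'$. Thus a larger $h$ means less smoothing. One example is a sequence of nested models, where $A_h$ is a projection of rank $h=0,\ldots,n$. Another is penalized least squares,

$$A_h=(I+e^{-h}\Omega)^{-1},\qquad \Omega\succeq0, \tag{1.2}$$

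with $H$ a compact interval. Infinite eigenvalues of $\Omega$ are allowed, so (1.2) covers ridge and kernel ridge regression as well as smoothing splines.

Performance is measured by the loss $\Delta(h):=\|A_h\mathbf y-\mathbf m\|^2$ and by the risk

$$M(h):=E\Delta(h)=b(h)+V(h),\qquad b(h):=\|(I-A_h)\mathbf m\|^2,\quad V(h):=\operatorname{tr}A_h^2 .$$

Their minimizers are $\hat h_0$ and $h_0$, and $M^*:=M(h_0)$. We do not divide by $n$.

The criterion of Mallows (1973) is $\mathrm{CL}(h):=\|(I-A_h)\mathbf y\|^2+2\operatorname{tr}A_h$. Its global minimizer is known to be asymptotically optimal [Shibata (1981), Li (1986), Kneip (1994)]. In large problems the trace is out of reach, and all one can do is call a solver. We define a *fit* to be the computation of $A_h\mathbf v$ for one $h$ and one vector $\mathbf v$. Girard (1989) [see also Hutchinson (1990)] replaced the trace by one more fit, applied to a simulated white noise, or *probe*, $\mathbf w$:

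$$\mathrm{RCL}(h):=\|(I-A_h)\mathbf y\|^2+2\langle\mathbf w,A_h\mathbf w\rangle . \tag{1.3}$$

Asymptotic optimality survives this replacement [Girard (1991)]. For kernel estimates, Girard (1998) extended the analysis of Härdle, Hall and Marron (1988) and showed that averaging $n_{\mathrm R}$ probes multiplies the excess loss $\Delta(\hat h)-\Delta(\hat h_0)$ by only $1+C/n_{\mathrm R}$, with $C<1$. He also showed that partial cross-validation makes much poorer use of the same number of fits.

These results, like later ones on randomized criteria [e.g., Nobel, LeJeune and Candès (2024)], account for the cost of *one evaluation* of a criterion. The user pays for its *minimization*. Local methods such as Newton's [Gu and Wahba (1991)] carry no global guarantee, because $M$ can have many local minima. A geometric grid carries one, at a cost of order $\log n$ evaluations. A grid of logarithmic size is also the device of Agarwal, Bartlett and Duchi (2012) for model selection under a computational budget. Bellec and Yang (2020) obtain a sharper oracle inequality by aggregating all the fitted values. Bay and Yearick (2026) use few fits, but rely on a scaling law for the error curve.

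This paper determines the total cost. Fix $\delta>0$ and require that, for every $\mathbf m$ and every operator in a given class,

$$E\|\hat{\mathbf m}-\mathbf m\|^2\le(1+\delta)M^*+C_\delta , \tag{1.4}$$

where $C_\delta$ does not depend on $n$. The procedure has access to the operator only through fits. We prove that the following numbers of fits are sufficient and, for Gaussian errors, necessary.

| Class of smoothers | Number of fits |
|---|---|
| $n$ nested models | $\log_2\log n+O(1)$ |
| (1.2), eigenvalues of order $i^4$, $H=[0,4\log n]$ | of order $\log\log n$ |
| (1.2), eigenvalues unknown, $H=[0,4\log n]$ | of order $(\log\log n)^2$ |

The upper bounds (Section 3) use a single probe. With fewer fits than a small multiple of these orders, no procedure attains even a bounded ratio to $M^*+1$ (Section 4). For (1.2) with Gaussian errors and a nondegenerate, well-separated minimum, we also show that the same order of cost buys the second-order performance of the exact global minimizer of CL.

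The reason is as follows. Fits at variance level $V=x$ measure the squared bias, up to an unknown constant, with an error of order $\sqrt x$. Two such measurements can therefore dismiss *all* the candidates with variance between about $\sqrt x$ and $x$. The threshold $\sqrt n$ appears in the work of Blanchard, Hoffmann and Reiß (2018) on early stopping, where it is both a barrier for sequential rules and the basis of a two-step method. Our search iterates such a step through $n,n^{1/2},n^{1/4},\ldots$. The probe does no harm, because its error is also of order $\sqrt x$.

Below, $C$ and $c$ denote positive constants whose values may change. Proofs are in the Appendix.

**2. Some background on the standard criteria.** It is convenient to split the randomized criterion into two parts:

$$\hat b(h):=\|(I-A_h)\mathbf y\|^2-\|(I-A_h)\mathbf w\|^2,\qquad \hat V(h):=\|A_h\mathbf w\|^2 .$$

Then $\mathrm{RCL}=\hat b+\hat V+\|\mathbf w\|^2$. The functions $V$ and $\hat V$ are nondecreasing, and $b$ is nonincreasing. The probe is independent of $\mathbf y$, and its entries are either independent random signs or independent standard normals. Put

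$$\phi(u):=(1+u)^{1/2}\,[4+\log(1+u)]^2,\qquad u\ge0 .$$

This function is increasing. Since $\phi(u)/(1+u)$ is nonincreasing, $\phi$ is subadditive and $\phi(u)\le16(1+u)$.

The next statement is a variant of the uniform bounds of Kneip (1994).

PROPOSITION 2.1. *Let the family be finite and ordered, or of the form* (1.2). *For each $\delta\in(0,1)$ there are random variables $c_0$ and $\Psi\ge0$, with $E\Psi\le C_\delta$, such that for all $h\in H$,*

$$|\hat V(h)-V(h)|\le\delta\phi(V(h))+\Psi,$$

$$|\hat b(h)-c_0-b(h)|+|\Delta(h)-M(h)|\le\delta\phi(M(h))+\Psi .$$

*The constant $C_\delta$ depends only on $\delta$ and on the sub-Gaussian bound. The same holds if the terms in $\mathbf w$ are averaged over several probes or replaced by their expectations.*

REMARK 2.1. The offset $c_0$ is typically of order $\sqrt n$. If it were known, $\hat b$ could be compared with $\hat V$ and a plain bisection would do. Only differences of $\hat b$ are usable, and the error of a difference is governed by the less smooth of the two fits.

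**3. A randomized search.** Let $H$ be finite, with least element $h_-$. Suppose that nondecreasing bounds $0\le\underline V(h)\le V(h)\le\overline V(h)\le n$ are known. The trivial bounds $0$ and $n$ are allowed. Their ambiguity is

$$\mu:=\max_{x\ge0}\#\{h:\underline V(h)\le x<\overline V(h)\}\le\#H .$$

Draw one probe of random signs. Let $v(h)$ be the point of $[\underline V(h),\overline V(h)]$ nearest to $\hat V(h)$, so that $v$ is nondecreasing. For a *level* $x\ge0$, let $h(x)$ be the largest $h$ with $v(h)\le x$, or $h_-$ if there is none, and set

$$\hat\beta(x):=\hat b(h(x))+(v(h_-)-x)_+ .$$

After one initial fit for $v(h_-)$, an evaluation of $\hat\beta$ costs at most $2+\lceil\log_2(1+\mu)\rceil$ fits, since $h(x)$ is found by bisection. If the eigenvalues of the $A_h$ are known, we replace the terms in $\mathbf w$ by their expectations and take $v=V$. An evaluation then costs one fit.

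Put $K:=\lceil\log_2\log_2n\rceil$ and $x_k:=2^{2^k+4k}$ for $k=0,\ldots,K$, so that $x_K\ge n$. The search has three steps.

1. *Descent.* For $k=K,K-1,\ldots,1$, stop at the first $k$ such that $\hat\beta(x_{k-1})-\hat\beta(x_k)>x_{k-1}/2$. If there is none, put $k=0$ and $T=x_0$, and go to Step 3.
2. *Bisection.* Call $x$ *low* if $\hat\beta(x)-\hat\beta(x_k)>x/2$. Then $x_{k-1}$ is low and $x_k$ is not. By bisection on the exponent, find a power of two $T\in(x_{k-1},x_k]$ such that $T/2$ is low and $T$ is not.
3. *Comparison.* Let $\hat x$ minimize $x+\hat\beta(x)$ over
$$\mathcal G:=\{T(1+\delta)^i:\ i\in\mathbb Z,\ |i|\le\lceil\log(1/\delta)/\log(1+\delta)\rceil\}.$$
Return $\hat h:=h(\hat x)$.

THEOREM 3.1. *Assume* (1.1) *and let the family be finite and ordered. There are absolute constants $\delta_0$ and $C$ such that, for $\delta\le\delta_0$, the search evaluates $\hat\beta$ at no more than*

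$$\lceil\log_2\log_2n\rceil+C\delta^{-1}\log(1/\delta)$$

*levels, and for every $\mathbf m$,*

$$\Delta(\hat h)\le(1+C\delta)\Delta(\hat h_0)+\Psi',\qquad M(\hat h)\le(1+C\delta)M^*+\Psi',$$

*where $\Psi'\ge0$ and $E\Psi'\le C_\delta$.*

For (1.2) one has $|M'|\le2M$. Replacing $H$ by a grid of step $\delta$ therefore multiplies $M^*$ by at most $e^{2\delta}$, and we obtain the following counts.

COROLLARY 3.2. *Under* (1.1), *for each fixed $\delta>0$, the bound* (1.4) *is attained with the following numbers of fits.*

(a) $\log_2\log n+O(1)$, *for nested models, and for* (1.2) *when the eigenvalues of $\Omega$ are known.*

(b) $O(\log\log n)$, *for* (1.2) *when $V(h)e^{-h/p}$ lies between two known positive constants on $H$, for a known $p>0$.*

(c) $O((\log\log n)^2)$, *for* (1.2) *with any $\Omega$, when $H$ has length $O(\log n)$.*

Indeed, $\mu$ is bounded in case (b), and $\mu=O(\log n)$ in case (c). Condition (b) holds on $0\le h\le p\log n$ when the $i$th eigenvalue is of order $i^p$, $p>1$, apart from a null space of fixed dimension. This is the case of smoothing splines on regular designs [e.g., Utreras (1988)].

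REMARK 3.1. Steps 1 and 2 together use at most $K+4$ levels, because an early stop leaves a long bisection and a late stop a short one. Bentley and Yao (1976) use a related nesting of searches in the noiseless problem of unbounded search.

REMARK 3.2. Suppose that the data are scaled by an estimate of the variance with relative error $O_P(n^{-1/2})$. Then the inequalities of Theorem 3.1 hold with $\Psi'=O_P(1)$. To see this, note that the scaling multiplies $b$ by $1+O_P(n^{-1/2})$, changes $c_0$, and adds an error $O_P(n^{-1/2})\operatorname{tr}(2A_h-A_h^2)$. This trace is at most $2\sqrt{nV(h)}$, so the bounds of Proposition 2.1 keep their form.

We now turn to the excess loss for (1.2). Consider a sequence of problems such that, for some fixed $\kappa>0$,

$$M^*\to\infty,\qquad [h_0-1,h_0+1]\subset H,\qquad M(h)\ge M^*\big[1+\kappa\min\{1,(h-h_0)^2\}\big]\ \text{ on }H. \tag{3.1}$$

This plays the role of the usual expansion of the risk in kernel regression. Draw $n_{\mathrm R}$ Gaussian probes. Write $\mathrm{RCL}_1$ for (1.3) with the first of them, and $\mathrm{RCL}_{n_{\mathrm R}}$ for the average over all of them. Starting from the output of the search, take $K$ Newton steps for the equation $\mathrm{RCL}_1'=0$, arriving at $\bar h$. Then set

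$$\hat h_{\mathrm R}:=\bar h-\mathrm{RCL}_{n_{\mathrm R}}'(\bar h)\big/\mathrm{RCL}_1''(\bar h).$$

(If a step is undefined or leaves $H$, return any point of $H$.) Since $\dot A_h:=dA_h/dh=A_h(I-A_h)$, a Newton step needs only $A_h\mathbf y$, $A_h^2\mathbf y$, $A_h\mathbf w$ and $A_h^2\mathbf w$. Each further probe is used once, at $\bar h$. The additional cost, including the final estimate, is at most $n_{\mathrm R}+4K+5$ fits.

THEOREM 3.3. *Assume Gaussian errors,* (1.2) *and* (3.1), *and let $\delta$ be small enough, depending only on $\kappa$. Put $B^2:=4\|\dot A_{h_0}\mathbf m\|^2$ and $V_2:=8\operatorname{tr}\dot A_{h_0}^2$. For any sequence $n_{\mathrm R}\ge1$,*

$$\frac{2M''(h_0)}{B^2+(1+1/n_{\mathrm R})V_2}\,\big[\Delta(\hat h_{\mathrm R})-\Delta(\hat h_0)\big]\to\chi_1^2\quad\text{in distribution}. \tag{3.2}$$

*The same limit holds for the global minimizer of $\mathrm{RCL}_{n_{\mathrm R}}$. With $1/n_{\mathrm R}$ replaced by $0$, it holds for the global minimizer $\hat h_{\mathrm{CL}}$ of* CL. *If $n_{\mathrm R}\to\infty$, then $\Delta(\hat h_{\mathrm R})-\Delta(\hat h_{\mathrm{CL}})\to0$ in probability.*

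REMARK 3.3. The inflation factor in (3.2) is $1+n_{\mathrm R}^{-1}V_2/(B^2+V_2)$. Under the stated assumptions, this confirms for $C_L$ the conjecture on penalized least squares in Remark 3.2 of Girard (1998); see Girard (2010) for related work on splines. The expansion behind it follows the pattern of those papers. The point here is the count: $n_{\mathrm R}$ is *added* to the cost of the search and does not multiply it. Taking $n_{\mathrm R}=K$ removes the second-order loss without changing the order of the cost.

**4. Comparison with arbitrary procedures.** An *$N$-fit procedure* receives $\mathbf y$ and then chooses at most $N$ pairs $(h_t,\mathbf v_t)$, receiving $A_{h_t}\mathbf v_t$ exactly each time. Each choice may depend on everything seen so far and on random numbers. The procedure may do unlimited computation, and its output $\hat{\mathbf m}$ may be any vector. Partial cross-validation is included, since $[A_h]_{ii}$ is obtained from one fit. So are variance reduction schemes built from fits, and aggregation of fitted values.

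In this section the errors are Gaussian. We say that a procedure has *ratio $\rho$* on a class of operators if

$$E\|\hat{\mathbf m}-\mathbf m\|^2\le\rho\,(M^*+1) \tag{4.1}$$

for every $\mathbf m$ and every operator in the class. Clearly (1.4) implies a bounded ratio.

THEOREM 4.1. *If an $N$-fit procedure has ratio $\rho\ge2$ on the class of all nested projections of ranks $0,\ldots,n$, then*

$$N\ge\log_2\frac{\log n}{\log\rho}-C,$$

*where $C$ is an absolute constant.*

Together with Corollary 3.2(a), this fixes the number of fits for nested models up to an additive constant.

Penalized least squares is harder to bound from below. The family is analytic in $h$, so an exact fit at one value carries information about all the others.

THEOREM 4.2. *Consider* (1.2) *with $H=[0,4\log n]$, and allow fits at any real $h$. There is $c>0$ such that, for all large $n$, no $N$-fit procedure has ratio $\exp\{(\log n)^{1/5}\}$ in either of the following cases.*

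(a) $N\le c\log\log n$, *and the class consists of all $\Omega$ with a certain known spectrum, whose $i$th eigenvalue is of order $i^4$.*

(b) $N\le c(\log\log n)^2$, *and the class consists of all $\Omega$ with eigenvalues in $[1,n^4]$.*

Theorems 4.1 and 4.2 and Corollary 3.2 give the table of Section 1.

REMARK 4.1. Case (b) shows that the bisection which locates each level cannot be amortized along the descent by more than a constant factor. For ridge regression, knowledge of the spectrum is worth a factor of order $\log\log n$.

REMARK 4.2. We count fits, not arithmetic operations. The lower bounds do not apply when the eigenvectors are known or $\Omega$ is given explicitly. Work can then be shared between values of $h$, as in Golub and von Matt (1997). The constants in Section 3 have not been optimized, and we make no claim about the best method at a moderate sample size. Nonlinear smoothers, several parameters and unequal error variances are not covered.

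## APPENDIX

PROOF OF PROPOSITION 2.1. We may assume that $H$ is finite, since the case (1.2) follows by monotone convergence along nested grids. Adjoin the matrices $0$ and $I$ to the family, and put $G_h:=2A_h-A_h^2$. With $c_0=\|\boldsymbol\varepsilon\|^2-\|\mathbf w\|^2$,

$$\hat b(h)-c_0-b(h)=2\langle\boldsymbol\varepsilon,(I-A_h)^2\mathbf m\rangle-\langle\boldsymbol\varepsilon,G_h\boldsymbol\varepsilon\rangle+\langle\mathbf w,G_h\mathbf w\rangle,$$

$$\Delta(h)-M(h)=\|A_h\boldsymbol\varepsilon\|^2-V(h)-2\langle\boldsymbol\varepsilon,[(I-A_h)-(I-A_h)^2]\mathbf m\rangle .$$

Each error is thus a fixed linear combination of processes $X_h$ of two kinds:

- centered quadratic forms in $\boldsymbol\varepsilon$ or $\mathbf w$ with matrix $A_h^2$ or $G_h$, for which we put $t_h=V(h)$;
- linear forms $\langle\boldsymbol\varepsilon,(I-A_h)^i\mathbf m\rangle$, $i=1,2$, for which we put $t_h=b(h)$.

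Work in a common eigenbasis. The ordering and the inequality $(a-a')^2\le|a^2-a'^2|$ for $a,a'\ge0$ give

$$\operatorname{tr}(A_h-A_{h'})^2\le|V(h)-V(h')|,\qquad\|(A_h-A_{h'})\mathbf m\|^2\le|b(h)-b(h')| .$$

The polynomials involved are 2-Lipschitz on $[0,1]$. The Hanson–Wright inequality [Rudelson and Vershynin (2013)] bounds the $L^q$ norm of a centered quadratic form in independent sub-Gaussian variables by $Cq$ times the Frobenius norm of its matrix. Together with the sub-Gaussian bound for linear forms, it yields

$$\|X_h-X_{h'}\|_{q}\le Cq\,|t_h-t_{h'}|^{1/2},\qquad q\ge4 .$$

Moreover, $X_h=0$ when $t_h=0$.

Now chain along the dyadic subintervals of $[0,u]$. Generation $k$ has at most $2^k$ links, each of length at most $u2^{1-k}$. Hence

$$\Big\|\max_{t_h\le u}|X_h|\Big\|_q\le Cq\sqrt u\sum_{k\ge0}2^{k/q-k/2}\le Cq\sqrt u ,$$

so that $P(\max_{t_h\le u}|X_h|>s\sqrt u)\le Ce^{-cs}$. Splitting according to $2^k\le1+t_h<2^{k+1}$, we find

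$$E\max_h\big(|X_h|-\delta\phi(t_h)\big)_+\le C\sum_{k\ge0}2^{k/2}e^{-c\delta k^2}<\infty .$$

Since $t_h\le M(h)$, the result follows after dividing $\delta$ by a constant. Averaging over probes preserves the bounds, by convexity. □

PROOF OF THEOREM 3.1. If the descent stops at $k\ge1$, it has used $K-k+2$ levels. The bisection then runs over $2^{k-1}+4$ exponents and uses at most $k+2$ levels. If the descent does not stop, it has used $K+1$ levels. Adding $\#\mathcal G$ gives the count.

Write $u\lesssim u'$ for $u\le(1+C\delta)u'+C(1+\Psi)$, with $C$ absolute. Define

$$\beta(x):=b(h(x))+(v(h_-)-x)_+,\qquad F(x):=x+\beta(x).$$

The function $\beta$ is nonnegative, nonincreasing and constant on $[n,\infty)$. Since $|v-V|\le|\hat V-V|$, Proposition 2.1 gives $V\lesssim v$ and $v\lesssim V$. Also $v(h(x))\le\max\{x,v(h_-)\}$ and $h(v(h_0))\ge h_0$. Therefore

$$M(h(x))\lesssim F(x),\qquad F(v(h_0))\le b(h_0)+v(h_0)\lesssim M^* . \tag{A.1}$$

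By Proposition 2.1 and the subadditivity of $\phi$,

$$|\hat\beta(x)-c_0-\beta(x)|\le C\delta\,\phi(F(x))+C(1+\Psi)\qquad\text{for all }x\ge0 . \tag{A.2}$$

The levels $x_i$ were chosen so that $\phi(x_i)\le Cx_{i-1}$. Indeed, $x_i^{1/2}=4^i2^{2^{i-1}}$, and the logarithmic factor is at most $C4^i$. Consequently

$$\phi(F(x_i))\le C\,[x_{i-1}+\beta(x_i)],\qquad i\ge1 . \tag{A.3}$$

We claim that for every $x\in[0,x_K]$ there is $g\in\mathcal G$ with $F(g)\lesssim F(x)$. There are three cases.

(i) If $\min\mathcal G\le x\le\max\mathcal G$, round $x$ up to $g\in\mathcal G$. Then $F(g)\le(1+\delta)F(x)$.

(ii) Let $x<g:=\min\mathcal G$. Since $g\le\delta T$, we have $F(g)\le\delta T+\beta(x)$. If $k=0$, then $T=2$ and we are done. Otherwise $T/2$ is low and $x_{k-1}\le T/2<x_k$, so (A.2) and (A.3) give

$$T/4<\hat\beta(T/2)-\hat\beta(x_k)\le\beta(T/2)+C\delta\,[T+\beta(T/2)]+C(1+\Psi).$$

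For small $\delta_0$ this implies $T\le C[\beta(T/2)+1+\Psi]$. As $\beta(T/2)\le\beta(x)$, we get $F(g)\lesssim F(x)$.

(iii) Let $x>\max\mathcal G\ge T/\delta$, and let $i$ be the least index with $x\le x_i$. Then $i\ge\max\{k,1\}$ and $x_{i-1}<x$. We have $\hat\beta(T)-\hat\beta(x_k)\le T/2$, and the descent did not stop at $k+1,\ldots,i$. Adding these inequalities,

$$\hat\beta(T)-\hat\beta(x_i)\le\tfrac12(T+x_k+\cdots+x_{i-1})\le T/2+x .$$

The sum telescopes, so (A.2) is needed only at $T$ and at $x_i$. Using (A.3) and $\beta(x_i)\le\beta(x)$, we obtain

$$F(T)\le\tfrac32T+F(x)+C\delta\,[F(T)+F(x)]+C(1+\Psi).$$

Since $T\le\delta x$, it follows that $F(T)\lesssim F(x)$. This proves the claim.

By (A.2) and the definition of $\hat x$, we have $F(\hat x)\lesssim F(g)$ for every $g\in\mathcal G$. The claim at $x=v(h_0)$ and (A.1) now give $M(\hat h)\lesssim M^*$. Finally, Proposition 2.1 gives $\Delta(\hat h)\lesssim M(\hat h)$ and $M^*\le M(\hat h_0)\lesssim\Delta(\hat h_0)$. □

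PROOF OF THEOREM 3.3. Write $d=M^*$ and $M''_0=M''(h_0)$. An eigenvalue $a$ of $A_h$ satisfies $\dot a=a(1-a)$, so each of its derivatives is $a(1-a)$ times a polynomial in $a$. Hence $|M^{(q)}|\le C_qM$, and $M\le e^2d$ on $I_0:=[h_0-1,h_0+1]$.

Let $a_i$ be the eigenvalues of $A_{h_0}$, and let $\theta_i$ be the coordinates of $\mathbf m$ in the eigenbasis. The equation $M'(h_0)=0$ reads

$$S_0:=\sum a_i^2(1-a_i)=\sum a_i(1-a_i)^2\theta_i^2 .$$

Differentiating once more gives $M''_0=6\sum\dot a_i^2(1+\theta_i^2)-4S_0$. Together with (3.1),

$$2\kappa d\le M''_0\le6\sum\dot a_i^2(1+\theta_i^2)\le12S_0\le12\min\{d,n\}. \tag{A.4}$$

Thus $M''_0$ and $B^2+V_2$ are of order $d$, and $d=O(n)$.

Let $X$ be any of $\Delta-M$, $\mathrm{CL}-M$, $\mathrm{RCL}_1-M$ and $\mathrm{RCL}_{n_{\mathrm R}}-M$. For $q\ge1$, the derivative $X^{(q)}(h)$ is a sum of centered quadratic forms with matrices $GA_h$ (possibly averaged over probes) and of linear forms $\langle\boldsymbol\varepsilon,G(I-A_h)\mathbf m\rangle$, where $\|G\|\le C_q$. So $E|X^{(q)}(h)|^2\le C_qd$ on $I_0$. Applying $\sup_{I_0}f^2\le C\int_{I_0}(f^2+f'^2)$, we get

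$$\sup_{I_0}|X^{(q)}|=O_P(d^{1/2}),\qquad q=1,2,3, \tag{A.5}$$

uniformly in $n_{\mathrm R}$.

Consequently there is $r=r(\kappa)>0$ such that, with probability tending to one, $\Delta$ and each criterion have second derivative at least $\kappa d$, and third derivative at most $Cd$ in absolute value, on $[h_0-r,h_0+r]$. Each such function $\Phi$ has there a unique stationary point, equal to

$$h_0-\Phi'(h_0)/M''_0+O_P(1/d). \tag{A.6}$$

By Proposition 2.1 and (3.1), this point is its global minimizer with probability tending to one.

By Theorem 3.1 and (3.1), the search ends within $(C\delta/\kappa)^{1/2}+o_P(1)$ of $h_0$. For small $\delta$, Newton's method therefore converges quadratically to the stationary point of $\mathrm{RCL}_1$. After $K$ steps its error is $O_P(2^{-2^K})=O_P(1/n)$. Thus $\bar h=h_0+O_P(d^{-1/2})$. A Taylor expansion using (A.5) then shows that $\hat h_{\mathrm R}$ has the form (A.6) with $\Phi=\mathrm{RCL}_{n_{\mathrm R}}$. Hence

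$$\Delta(\hat h_{\mathrm R})-\Delta(\hat h_0)=\frac{Z^2}{2M''_0}+o_P(1),$$

where, writing $\dot A=\dot A_{h_0}$,

$$Z=\mathrm{RCL}'_{n_{\mathrm R}}(h_0)-\Delta'(h_0)=-2\langle\boldsymbol\varepsilon,\dot A\mathbf m\rangle-2\langle\boldsymbol\varepsilon,\dot A\boldsymbol\varepsilon\rangle+\frac2{n_{\mathrm R}}\sum_{l=1}^{n_{\mathrm R}}\langle\mathbf w^l,\dot A\mathbf w^l\rangle .$$

The variable $Z$ is centered, with variance $B^2+(1+1/n_{\mathrm R})V_2\to\infty$. In the eigenbasis it is a sum of independent terms $\alpha\zeta+\gamma(\zeta^2-1)$, with $\zeta$ standard normal and $|\gamma|\le1/2$. Therefore $\log Ee^{tZ}=\frac12t^2\operatorname{var}Z\,[1+O(|t|)]$ as $t\to0$, uniformly in $n$. So $Z$ is asymptotically normal, which gives (3.2).

The same expansion applies to the global minimizers. For CL, the last term of $Z$ is replaced by its mean, which changes $Z$ by $O_P(\sqrt{d/n_{\mathrm R}})$. This gives the last assertion. □

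Both lower bounds use a classical fact from signal detection [see Ingster and Suslina (2003)]. Total variation distance is denoted by TV.

LEMMA 1. *Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^D$, and let $\tau^2\le D$. The distance in* TV *between $N(0,I_D)$ and the mixture of the laws $N(\sqrt\tau\,\mathbf u,I_D)$ is at most $\tau/(2\sqrt D)$.*

PROOF. Let $\mathbf u'$ be an independent copy of $\mathbf u$. The chi-square divergence is $Ee^{\tau\langle\mathbf u,\mathbf u'\rangle}-1\le e^{\tau^2/(2D)}-1\le\tau^2/D$, and TV is at most half its square root. □

PROOF OF THEOREM 4.1. Define

$$D_1=1,\qquad\tau_r=2^{r+5}\rho D_r,\qquad D_{r+1}=D_r+\lceil4^{r+1}\tau_r^2\rceil .$$

Then $\log D_{r+1}\le2\log D_r+Cr\log\rho$, whence $\log D_r\le C2^r\log\rho$. It suffices to show that $D_{N+2}\le n$ is impossible, so assume that it holds.

Let $A_h$ project onto the first $h$ columns of a Haar orthogonal matrix $U$. Say that the window $r$ is *missed* if no fit is made with $D_r\le h<D_{r+1}$. At least one of the windows $1,\ldots,N+1$ is missed. So under $\mathbf m=0$ there is an $r\le N+1$ that is missed with probability at least $2^{-r}$.

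Under $\mathbf m=0$ we have $M^*=0$, and (4.1) gives $P(\|\hat{\mathbf m}\|^2>\tau_r/4)\le2^{-r-2}$. The event

$$\mathcal E:=\{r\text{ is missed and }\|\hat{\mathbf m}\|^2\le\tau_r/4\}$$

therefore has probability at least $3\cdot2^{-r-2}$.

Now let $\mathbf m$ be $\sqrt{\tau_r}$ times column $D_r$ of $U$, so that $M^*\le D_r$. The event $\mathcal E$ is determined by $\mathbf y$, by the random numbers of the procedure, and by the projections outside the window. Given these projections, $\mathbf m$ is uniform on a sphere in a space of dimension $D_{r+1}-D_r+1$. By Lemma 1, the probability of $\mathcal E$ changes by at most $2^{-r-2}$, so it is still at least $2^{-r-1}$.

On $\mathcal E$ the loss is at least $\tau_r/4$. The average risk is thus at least $2^{-r-3}\tau_r=4\rho D_r>\rho(M^*+1)$, which contradicts (4.1). □

For Theorem 4.2, put $\lambda_t=e^{h_t}$ and $a_t(\omega)=\lambda_t/(\lambda_t+\omega)$, so that $A_{h_t}=a_t(\Omega)$. Define the increasing sequence of spaces

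$$\mathcal R_t:=\Big\{P(\omega)\Big/\prod_{i\le t}(\omega+\lambda_i)^2:\ P\text{ a real polynomial of degree at most }2t\Big\}.$$

The next lemma is an analogue, for resolvents, of the reduction of adaptive algorithms to block Krylov methods in Chewi, de Dios Pont, Li, Lu and Narayanan (2024).

LEMMA 2. *Let $\Omega=U\Lambda U^T$ and $\mathbf y=U\boldsymbol\eta$, with $\Lambda$ diagonal and $U$ Haar and independent of $(\Lambda,\boldsymbol\eta)$. Let $\mathbf g_1,\ldots,\mathbf g_N$ be independent standard normal vectors, and put*

$$\mathbf Z=(\boldsymbol\eta,\mathbf g_1,\ldots,\mathbf g_N),\qquad\Gamma(f)=\mathbf Z^Tf(\Lambda)\mathbf Z .$$

*For any $N$-fit procedure, the law of $(\lambda_1,\ldots,\lambda_N,\hat{\mathbf m})$ given $(\Lambda,\boldsymbol\eta)$ is reproduced by a randomized sequential rule that observes only $\Gamma$ on $\mathcal R_0$ and, after choosing $\lambda_t$, $\Gamma$ on $\mathcal R_t$.*

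PROOF. Generate $U$ only as it is needed. At any time, $U$ has been specified on a subspace $\mathcal S$, and it is conditionally uniform among the orthogonal maps that agree with this specification.

To evaluate $U\mathbf x$, send the component of $\mathbf x$ orthogonal to $\mathcal S$ to a vector of the same length, drawn uniformly in $(U\mathcal S)^\perp$. To evaluate $U^T\mathbf v_t$, send the component of $\mathbf v_t$ orthogonal to $U\mathcal S$ to a vector of the same length, along the projection of $\mathbf g_t$ on $\mathcal S^\perp$. This direction is conditionally uniform, because $\mathbf g_t$ has not been used before. In both cases, enlarge $\mathcal S$ accordingly.

We first evaluate $U\boldsymbol\eta$, and then $Ua_t(\Lambda)U^T\mathbf v_t$ for $t=1,\ldots,N$. By induction, all vectors to which $U$ is applied up to step $t$ are combinations, with known coefficients, of the vectors $\prod_{i\in\mathcal I}a_i(\Lambda)\mathbf z$. Here $\mathcal I\subset\{1,\ldots,t\}$ and $\mathbf z$ is a column of $\mathbf Z$. The construction needs only their inner products, which are entries of $\Gamma(f)$ with $f\in\mathcal R_t$. □

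Put $\omega_j:=16^j$. The following lemma says that a rational function of low degree is almost constant far from its poles.

LEMMA 3. *Let $f=P/Q$, where $Q(\omega)=\prod_{i=1}^q(\omega+\lambda_i)$, $q\ge1$ and $\deg P\le q$. Suppose that the $\lambda_i$ are positive and lie outside $[\omega_l,\omega_u]$. If $\ell\ge q+2$ and $l+\ell\le j,j'\le u-\ell$, then*

$$|f(\omega_j)-f(\omega_{j'})|\le C^{q^2}16^{-\ell}\max_{l\le i\le u}|f(\omega_i)| .$$

PROOF. Normalize the maximum to 1. Let $z$ be complex with $|z|=\omega_i$, where $i=l+1$ or $i=u-q$. Interpolate $P$ at $\omega_i,\ldots,\omega_{i+q}$.

Two distinct nodes differ by at least $15/16$ of the larger one, so each Lagrange polynomial has modulus at most $3^q$ at $z$. No $\lambda_k/|z|$ lies in $[1/16,16]$, so $|z+\lambda_k|\ge(|z|+\lambda_k)/2$. Hence $|Q(\omega)/Q(z)|\le(2\cdot16^q)^q$ at each node $\omega$. It follows that $|f|\le C^{q^2}$ on both circles.

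The function $f$ is holomorphic on the closed annulus between them. Apply Cauchy's formula with the kernel

$$\frac{\omega_j-\omega_{j'}}{(z-\omega_j)(z-\omega_{j'})} .$$

The outer circle contributes at most $4\cdot16^{q-\ell}C^{q^2}$, and the inner circle at most $4\cdot16^{1-\ell}C^{q^2}$. □

PROOF OF THEOREM 4.2. Suppose that an $N$-fit procedure has ratio $\rho=\exp\{(\log n)^{1/5}\}$. We may assume that it makes exactly $N\ge1$ fits. Put $J=\lfloor\log_2n\rfloor-1$ and $D_0=J^4$. All eigenvalues will be among the $\omega_j$, $1\le j\le J$, and we call $j$ a *site*.

*Step* 1: *The instances.* A *cell* is an interval $[l,u]$ of sites, identified with $[\omega_l,\omega_u]$. For each $r=1,\ldots,R$ we specify $S$ cells. All cells are disjoint, and those of index $r$ lie to the left of those of index $r+1$. A cell of index $r$ has two marked sites, at distance at least $\ell_r$ from its ends.

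Draw $s=(s_1,\ldots,s_R)$ uniformly from $\{1,\ldots,S\}^R$. The coordinates of $\Lambda$ are allocated as follows.

- One coordinate, the $r$th *carrier*, is placed at the first marked site of cell $s_r$.
- $D_r$ coordinates, the $r$th *mask*, are placed at its second marked site.
- $D_0$ *background* coordinates are placed at each site of an interval $\mathcal J$ containing all the cells.
- The other coordinates are placed at sites that do not depend on $s$.

Let $\Omega=U\Lambda U^T$ with $U$ Haar. Under $\mathrm H_0$, $\mathbf m=0$. Under $\mathrm H_r$, $\mathbf m$ is $\sqrt{\tau_r}$ times the column of $U$ for the $r$th carrier.

In case (a), site $j<J$ has total multiplicity $2^j$, and site $J$ takes the remainder, which lies between $2^J$ and $2^{J+2}$. The $i$th eigenvalue is then of order $i^4$. Put $z_r=4\cdot30^r\lceil J^{1/2}\rceil$, and let $R$ be the largest index with $5z_R<J$. Take $S=1$, with the cell $[z_r/4,5z_r]$ and the marked sites $z_r$ and $4z_r$. Set

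$$\ell_r=3z_r/4,\qquad\tau_r=2^{3z_r/2},\qquad D_r=2^{4z_r-1},\qquad\mathcal J=[z_1/4,J].$$

Under $\mathrm H_r$, the choice $e^h=16^{1.1z_r}$ gives $V\le C2^{1.1z_r}$ and $b\le2^{0.7z_r}$.

In case (b), put $\ell_r=\ell=\lfloor J^{1/2}\rfloor$ and $z_r=4^r\lceil J^{1/4}\rceil$, and let $R$ be the largest index with $z_R\le\ell$. Set

$$S=\lfloor J^{1/4}\rfloor,\qquad\tau_r=2^{z_r},\qquad D_r=2^{3z_r},\qquad\mathcal J=[1,J].$$

Each cell has $4\ell+1$ sites, and its marked sites are at distance $\ell$ from its two ends. For large $n$, all $RS$ cells fit in $[1,J/2]$. The remaining coordinates are placed at site $J$.

Under $\mathrm H_r$, take $e^h$ at the middle site of cell $s_r$. Then $b\le1$. The background and the carriers contribute $O(J^5)$ to $V$, and the earlier masks contribute at most $2\cdot2^{3z_r/4}$. The other masks and the remaining coordinates contribute $O(1)$.

In both cases $R$ is of order $\log J$ and, uniformly in $r$ and $s$,

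$$\tau_r\ge2^{J^{1/4}},\qquad\tau_r^2/D_r\to0,\qquad M^*+1\le\begin{cases}CJ^5&\text{under }\mathrm H_0\ \ (\text{take }h=0),\\ C\tau_r2^{-J^{1/4}}&\text{under }\mathrm H_r.\end{cases} \tag{A.7}$$

*Step* 2: *Reduction to Gaussian measurements.* Apply Lemma 2. For a block of coordinates, let $W$ be the Gram matrix of the corresponding rows of $\mathbf Z$; its order is $N+1$. Then $\Gamma(f)$ is the sum over blocks of $f(\omega)W$, where $\omega$ is the eigenvalue of the block. We reveal to the rule the Gram matrices of the "other" coordinates, whose law is the same under all hypotheses.

Let $G$ denote a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. A standard Wishart matrix of order $p$ with $D$ degrees of freedom is at distance $o(1)$ in TV from $DI+\sqrt D\,G$ when $p^3/D\to0$ [Jiang and Li (2015), Bubeck, Ding, Eldan and Rácz (2016)].

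The background Gram matrices are distributed as the diagonal blocks of one such matrix, with $p\le J(N+1)$ and $D=J^4$. At a cost $o(1)$ in TV, we may therefore replace them by $D_0I+\sqrt{D_0}\,G_j$, with independent $G_j$. The rule is extended arbitrarily to inputs on which it is undefined.

After known terms are subtracted, the rule observes at step $t$ the projection

$$\Pi_t(\Theta+\sqrt{D_0}\,\mathbf G),\qquad\mathbf G=(G_j)_{j\in\mathcal J}.$$

Here $\Theta_j$ is the Gram matrix of the carrier or mask at site $j$, or $0$ if there is none. The operator $\Pi_t$ is the orthogonal projection of $\ell^2(\mathcal J)$ onto $\{(f(\omega_j))_{j\in\mathcal J}:f\in\mathcal R_t\}$, applied entrywise. The ranges increase with $t$. Given $\Theta$ and the past, the new information at step $t$ is thus distributed as

$$(\Pi_t-\Pi_{t-1})(\Theta+\sqrt{D_0}\,\mathbf G^{(t)}), \tag{A.8}$$

where $\Pi_{-1}=0$ and the $\mathbf G^{(t)}$ are independent copies of $\mathbf G$.

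*Step* 3: *Reduction to comparisons.* Say that $r$ is *hit* at step $t$ if $\lambda_t$ lies in cell $s_r$. The *answer* at step $t$ records, for every $r$, whether $\lambda_t$ is to the left of, inside, or to the right of cell $s_r$. Given $\lambda_t$, the answer has at most three possible values, since it can depend on only one $s_r$.

Define an *ideal experiment* by replacing $\Theta$ in (A.8) by $\Theta^{(t)}$, constructed as follows. If $r$ has been hit by step $t$, its carrier and mask stay in place. Otherwise both are moved to the second marked site of the leftmost cell of index $r$ that is compatible with the answers up to step $t$.

When $r$ has not been hit, none of $\lambda_1,\ldots,\lambda_t$ lies in that cell, in cell $s_r$, or between them. Let $j$ and $j'$ be the old and new sites of a moved block, and let $\mathbf e_j$ denote the unit vectors of $\ell^2(\mathcal J)$. Lemma 3, with $q=2t$, gives

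$$\|\Pi_t(\mathbf e_j-\mathbf e_{j'})\|=\sup\Big\{|f(\omega_j)-f(\omega_{j'})|:\ f\in\mathcal R_t,\ \sum_{i\in\mathcal J}f(\omega_i)^2\le1\Big\}\le C^{N^2}16^{-\ell_r}.$$

For $t=0$ the left side vanishes.

Let $W_r^*$ be the sum of the Gram matrices of the blocks of index $r$ that can move. These are the carrier alone in case (a), and the carrier and the mask in case (b). Condition on $s$ and on the Gram matrices of all carriers and masks. By the chain rule, the Kullback–Leibler divergence between the two experiments is at most

$$\frac{N+1}{4D_0}\Big(C^{N^2}\sum_r16^{-\ell_r}\operatorname{tr}W_r^*\Big)^2 .$$

Under any of the hypotheses, $16^{-\ell_r}E\operatorname{tr}W_r^*$ is at most $C(N+1)2^{-3z_r/2}$ in case (a), and at most $C(N+1)2^{-\ell}$ in case (b). Since $N^2=O(\log^4J)$, Pinsker's inequality shows that the two experiments are at distance $o(1)$ in TV, uniformly over the hypotheses.

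*Step* 4: *Some index is missed.* Consider the ideal experiment under $\mathrm H_0$. In case (a), a small enough $c$ gives $N<R/2$, so fewer than $R/2$ indices are hit.

In case (b), fix all random elements except $s$; they are independent of $s$. The experiment then depends on $s$ only through the sequence of answers, and there are at most $3^N$ such sequences. A hit determines the corresponding $s_r$, so a sequence in which at least $R/2$ indices are hit is compatible with at most $S^{R/2}$ values of $s$. The probability that at least $R/2$ indices are hit is therefore at most $3^NS^{-R/2}$. As $R\log S$ is of order $(\log\log n)^2$, this is at most $1/2$ for small $c$.

In both cases, the expected number of indices never hit is at least $R/4$. Hence some $r$ is never hit with probability at least $1/4$.

*Step* 5: *Conclusion.* Fix this $r$, and let

$$\mathcal E:=\{r\text{ is never hit and }\|\hat{\mathbf m}\|^2\le\tau_r/4\}.$$

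By (4.1) and (A.7), in the original experiment under $\mathrm H_0$,

$$P(\|\hat{\mathbf m}\|^2>\tau_r/4)\le C\rho J^5/\tau_r\to0 .$$

So $\mathcal E$ has probability at least $1/4-o(1)$ in the ideal experiment under $\mathrm H_0$.

In the ideal experiment, $\mathcal E$ depends on the $r$th carrier and mask only through the sum of their Gram matrices. All the other random elements have the same law under $\mathrm H_0$ and $\mathrm H_r$. The sum is invariant under rotations of these $D_r+1$ coordinates. Under $\mathrm H_r$ we may therefore take the mean of $\boldsymbol\eta$ to be uniform on the sphere of radius $\sqrt{\tau_r}$ in these coordinates. By Lemma 1 and (A.7), the probability of $\mathcal E$ changes by $o(1)$.

Returning to the original experiment, we obtain $P(\mathcal E)\ge1/5$ under $\mathrm H_r$ for large $n$. On $\mathcal E$ the loss is at least $\tau_r/4$. Then (4.1) and (A.7) give

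$$\tau_r/20\le C\rho\,\tau_r2^{-J^{1/4}},$$

which is false for large $n$. □
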